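\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}

\title{High-Order Tensor Train Solution of Moreau--Yosida Problems\\ at Subpolynomial Cost in the Penalty\\ under Nondegenerate Infinite-Dimensional Noise}
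\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study risk-neutral linear-quadratic elliptic control with an almost sure pointwise state constraint, relaxed by a Moreau--Yosida penalty with parameter $\gamma$ and softplus width $0\le\varepsilon\le\gamma^{-1/2}$. The data are affine in infinitely many uniform random variables with algebraically decaying amplitudes. We assume $W^{1,q}$ stability and a lower bound on the sensitivities of the state. The latter is verified for multilevel spline coefficients with a nonvanishing obstacle, and for two further models.
We prove that, on sublevel sets, the condition number of the penalized problem is only polylogarithmic in $\gamma$. We then show that a deterministic tensor train method finds the minimizer to accuracy $\tol$ with $\gamma^{o(1)}\tol^{-1/\kappa}$ PDE solves and vector operations, in exact arithmetic. The order $\kappa$ grows without bound with the decay rate of the amplitudes, even for $\varepsilon=0$. The main tool is a quadrature for kinks and jumps whose error is relative to the probability of constraint violation, down to the level $1/\gamma$. In contrast, in a one-dimensional example, no fixed set of $N$ weighted scenarios evaluates the penalty uniformly at an algebraic rate better than $N^{-1/2}$.
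\end{abstract}

\section{Introduction}
\subsection{Informal statement of results}
Let the coefficient $a$ and the source $f$ be affine in a sequence $\xi$ of independent uniform random variables. On a domain $D\subset\R^n$, $n\le3$, we seek a deterministic control that solves
\begin{align}
\min_{u\in\Uad}\;& J(u):=\tfrac12\E\|y_u-y_d\|_{L^2(D)}^2+\tfrac\alpha2\|u\|_{L^2(D)}^2,\label{eq:pa}\\
\text{where}\;&-\nabla\cdot(a\nabla y_u)=u+f\ \text{ in }D,\qquad y_u=0\ \text{ on }\partial D,\label{eq:pb}\\
\text{and}\;& y_u\ge\psi\quad\text{almost surely.}\label{eq:pc}
\end{align}
Here $\alpha>0$, the set $\Uad$ is closed, bounded and convex, and the problem is assumed feasible. Antil, Dolgov and Onwunta \cite{ADO} replace it by
\begin{equation}\label{eq:my}
\min_{u\in\Uad}J_\gamma(u):=J(u)+\frac\gamma2\,\E\int g_\varepsilon(y_u-\psi)^2\dd\m,\qquad g_\varepsilon(s)=\varepsilon\log(1+e^{-s/\varepsilon}),
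\end{equation}
where $\m$ is the Lebesgue measure. We also allow $g_0(s)=\max(-s,0)$, and denote the minimizer by $u^\gamma$.

Three difficulties arise as $\gamma\to\infty$ and $\varepsilon\to0$. The integrand develops a kink, it concentrates on a rare event, and the obvious bound on the condition number grows like $\gamma$. We show that together they cost less than any power of $\gamma$, provided that the state responds to infinitely many random variables.

\begin{theorem}[Informal statement of Thm.~\ref{thm:main} for the model of Section~\ref{s:ex1}]
Let
\[
a(x,\xi)=a_0(x)+\bar c\sum_{\ell\ge0}\sum_{k}2^{-n\sigma_0\ell}\,\xi_{\ell,k}\,\varphi(2^\ell x-k)
\]
be uniformly elliptic, with $a_0$ continuous, $\varphi$ the hat function and $\sigma_0>1/2$. Let $f$ be deterministic, and let $\psi$ be continuous without zeros. For every $0<\kappa<2\sigma_0-1/2$ there are $C$ and $\vartheta<1$ such that, for all $\gamma\ge3$ and $0\le\varepsilon\le\gamma^{-1/2}$, a deterministic algorithm computes $u^\gamma$ to accuracy $\tol$ in $L^2(D)$ with at most
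\[
\exp(C\log^\vartheta\gamma)\;\tol^{-1/\kappa}
\]
deterministic PDE solves, projections and operations on spatial vectors.
\end{theorem}

The count includes all the arithmetic spent on the surrogate. It is below the Monte Carlo cost $\tol^{-2}$ for every $\sigma_0>1/2$, and below $\tol^{-1/2}$ for $\sigma_0>5/4$.

\begin{proposition}[Informal statement of the accompanying results]
The first three items hold under the assumptions of Section~\ref{s:prob}, the second and third for $0<\kappa<\kappa_*$ with $\kappa_*$ from \eqref{eq:kappa}.
\begin{itemize}
\item On sublevel sets, the condition number of \eqref{eq:my} is polylogarithmic in $\gamma$ (Thm.~\ref{thm:cond}).
\item A pointwise violation probability of size at least $1/\gamma$ can be computed with \emph{relative} error $\tol$ at cost $\gamma^{o(1)}\tol^{-1/\kappa}$ (Thm.~\ref{thm:quad}).
\item For a H\"older obstacle, cost $p^{-o(1)}\tol^{-1/\kappa}$ suffices to find a control that satisfies the constraint at all points simultaneously with probability at least $1-p$. Its objective value exceeds the optimum of \eqref{eq:pa}--\eqref{eq:pc} by at most $\alpha\,\tol^2/2$ (Cor.~\ref{cor:joint}).
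\item There is a one-dimensional example, covered by our quadrature, in which no fixed scenario rule has a uniform algebraic order above $1/2$ (Thm.~\ref{thm:lower}).
\end{itemize}
\end{proposition}

These are asymptotic statements in exact arithmetic, and the constants may be large. They do not cover a fixed finite number of random variables. They also give no rate for the convergence of $u^\gamma$ as $\gamma\to\infty$.

\subsection{The context and existing literature}
Moreau--Yosida regularization of almost sure state constraints was analyzed in \cite{GHS,GH}, and a related relaxation with probabilistic feasibility bounds in \cite{KSS}. Most algorithms rely on sampling. This includes the recent stochastic semismooth Newton method \cite{DGHS}, whose global phase needs the same order of PDE solves as stochastic gradient descent. When the state is affine in the random variables, sample-free and spherical-radial methods are available \cite{GHP,WS}. A random diffusion coefficient destroys this structure.

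The tensor train (TT) format \cite{Os} was applied to risk-averse problems in \cite{TTRISK} and to \eqref{eq:my} in \cite{ADO}. The latter paper proves strong convergence of $u^\gamma$ for $\varepsilon=o(\gamma^{-1/2})$. Its motivation is a cost of about $\tol^{-1/2}$ observed with TT approximations, and its experiments suggest at most polynomial growth in the dimension and the regularization parameters. It contains no complexity theorem. We prove one, for a different algorithm: our TT cores are explicit, and we use neither cross approximation nor a Hessian.

For holomorphic integrands, dimension-independent rates are well understood \cite{CD,BCM}. The cancellation of linear terms roughly doubles the order of quadrature \cite{ZS,Du}, and our exponent $2\sigma_0-1/2$ comes from the same mechanism. For kinks and jumps, the closest result we know is that of Gilbert, Kuo and Srikumar \cite{GKS}. They obtain the absolute error $N^{-1+\delta}$ by preintegrating a Gaussian source variable on which the output depends monotonically. They point out that this does not extend to the affine uniform model; see also \cite{GrKS}.

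Several of our ingredients have a history. Taylor approximation after splitting along dominant directions is used for risk measures in \cite{LCCG}, and conditioning on influential variables is standard in approximate counting \cite{DS}. Smoothing with vanishing moments appears in \cite{GNR}, and our kernel is that of \cite{HT}. The Fourier decay of infinite convolutions goes back to \cite{JW}. Integrating a linear phase exactly is Filon's idea \cite{IN}. The lower bound is a relative of half-space discrepancy \cite{Al} and uses a Fourier representation as in \cite{Ba}. To our knowledge, the conditioning estimate, the high-order relative error bound and the resulting complexity are new.

\noindent{\bf Outline:} Section~\ref{s:prob} collects the assumptions. Section~\ref{s:cond} proves the conditioning estimate. Section~\ref{s:alg} constructs the quadrature and the optimization method, and bounds their cost. Section~\ref{s:ex} verifies the assumptions for three models and states the lower bound, which is proved in Appendix~\ref{app:lower}.

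\section{Problem Formulation}\label{s:prob}
\subsection{Notation and holomorphic functions of the parameters}
Let $D\subset\R^n$, $n\le3$, be a bounded Lipschitz domain. Unlabeled norms and inner products of functions on $D$ are those of $L^2(D)$. We equip $\Xi=[-1,1]^{\mathbb N}$ with the uniform product measure $\Prob$, and write $\xi^{[m]}=(\xi_1,\dots,\xi_m,0,\dots)$ and $s_\pm=\max(\pm s,0)$. The coefficient of $\zeta^\nu$ in the Taylor series of $h(\zeta)$ at $0$ is $[h]_\nu$.

Fix $\sigma>0$. Let $\mathcal Z$ be the space of complex sequences with $j^{-\sigma}\zeta_j\to0$, normed by $\|\zeta\|_\sigma=\sup_jj^{-\sigma}|\zeta_j|$. Then $\Xi$ is compact and convex in $\mathcal Z$, and $\|\xi-\xi^{[m]}\|_\sigma\le m^{-\sigma}$. Given $r_0>0$, let $\Hol$ be the space of bounded holomorphic functions on the open $2r_0$-neighborhood of $\Xi$, with the supremum norm. For $F\in\Hol$, $\xi\in\Xi$ and $\|\zeta\|_\sigma\le r_0$, Cauchy's estimates give
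\begin{equation}\label{eq:cauchy}
\begin{gathered}
\|F'(\xi)\|_{\mathcal Z^*}=\sum_jj^\sigma|\partial_jF(\xi)|\le C\|F\|_\Hol,\qquad
\|F'(\xi+\zeta)-F'(\xi)\|_{\mathcal Z^*}\le C\|F\|_\Hol\|\zeta\|_\sigma,\\
|F(\xi+\zeta)-F(\xi)-F'(\xi)\zeta|\le C\|F\|_\Hol\|\zeta\|_\sigma^2 .
\end{gathered}
\end{equation}
Constants $c,C>0$ depend only on $D$, on the constants and data bounds in the assumptions, and on the chosen order $\kappa$. They never depend on $\gamma$, $\varepsilon$, $\tol$, the control or the point $x$.

\subsection{Affine-parametric elliptic PDEs as equality constraint}
Let $V$ be $H_0^1(D)$ or a conforming finite element subspace, and let
\[
a(\xi)=a_0+\sum_{j\ge1}\xi_ja_j,\qquad f(\xi)=f_0+\sum_{j\ge1}\xi_jf_j,\qquad a_j\in L^\infty(D),\ f_j\in L^2(D).
\]
Define $S(\xi)v\in V$ by $(a(\xi)\nabla S(\xi)v,\nabla\chi)=(v,\chi)$ for all $\chi\in V$. The state is $y_u(\xi)=S(\xi)(u+f(\xi))$. For a vector field $\mathbf g$, put $P(\xi)\mathbf g=\nabla y$, where $y\in V$ solves $(a(\xi)\nabla y,\nabla\chi)=(\mathbf g,\nabla\chi)$ for all $\chi\in V$. The operator $P(\xi)$ is symmetric.

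\begin{assumption}\label{as:pde}
The equation has the following properties.
\begin{itemize}
\item (Ellipticity) $a\ge\underline a>0$ on $D\times\Xi$.
\item (Decay) $\sum_jj^\sigma|a_j|\in L^\infty(D)$ and $\sum_jj^\sigma|f_j|\in L^2(D)$.
\item (Stability) For some $\max(n,2)<q\le6$, the operators $P(\xi)$ are bounded on $L^q(D)^n$, uniformly in $\xi\in\Xi$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:stab}
For $n=1$, stability follows from $y'=(\mathbf g+\mathrm{const})/a$, with cell averages of $\mathbf g$ and $a$ in the case of linear elements. For $n=2,3$, $V=H^1_0(D)$ and a coefficient in $C(\overline D)$, the operator $P$ is bounded on $L^q$ for some $q>3$ \cite{Sh}. A Neumann series, interpolation and the compactness of $\Xi$ make this uniform in $\xi$. For quasi-uniform meshes of a convex polygon, mesh-independent stability for some $q>2$ is the discrete Meyers estimate \cite[Sec.~8.6]{BS}.
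\end{remark}

\begin{lemma}\label{lem:hol}
Under Assumption~\ref{as:pde} there is $r_0>0$ such that, for all $x\in\overline D$, the functions $\xi\mapsto(S(\xi)v)(x)$ and $\xi\mapsto y_u(x,\xi)$ belong to $\Hol$, with norms at most $C\|v\|$ and $C(1+\|u\|)$. The same bounds hold for $S(\xi)v$ and $y_u(\xi)$ in $W^{1,q}(D)$ and $C^{0,1-n/q}(\overline D)$.
\end{lemma}
\begin{proof}
The gradient $\mathbf g$ of the Newtonian potential of $v$ satisfies $(v,\chi)=(\mathbf g,\nabla\chi)$ and $\|\mathbf g\|_{L^6}\le C\|v\|$. Hence $\|\nabla S(\xi)v\|_{L^q}\le C\|v\|$. For $\zeta\in\mathcal Z$ we have $\|\sum\zeta_ja_j\|_{L^\infty}+\|\sum\zeta_jf_j\|\le C\|\zeta\|_\sigma$. If $\|\zeta\|_\sigma$ is small, the complex problem at $\xi+\zeta$ is coercive, and its solution is given by the Neumann series for
\[
\nabla S(\xi+\zeta)v=\Big(I+P(\xi)\sum_j\zeta_ja_j\Big)^{-1}\nabla S(\xi)v\quad\text{in }L^q .
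\]
Morrey's embedding completes the proof.
\end{proof}

\subsection{Risk-neutral optimization with nondegenerate noise}
We allow $\m$ in \eqref{eq:my} to be any finite Borel measure on $\overline D$, for instance a lumped mass measure on the mesh nodes. The constraint \eqref{eq:pc} is imposed on $\supp\m$.

\begin{assumption}\label{as:cost}
The set $\Uad\subset L^2(D)$ is closed, bounded and convex, $\alpha>0$, $y_d\in L^2(D)$ and $\psi\in C(\overline D)$. Some $u\in\Uad$ satisfies \eqref{eq:pc}.
\end{assumption}

\begin{definition}\label{def:nd}
A function $F\in\Hol$ that is real on $\Xi$ is \emph{$\beta$-nondegenerate}, with constants $b,c_0,m_0>0$, if
\[
\#\{j:\ |\partial_jF(\xi)|\ge c_0m^{-\beta}\}\ge2m\qquad\text{for all integers }m\ge m_0\text{ and all }\xi\in\Xi\text{ with }|F(\xi)|\le b .
\]
\end{definition}
In particular, at least $m$ of these indices exceed $m$. The indices and the signs of the derivatives may depend on $\xi$, so no monotonicity is required.

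\begin{assumption}[Nondegenerate noise]\label{as:nd}
For some $1\le\beta<1+2\sigma$, the functions
\[
F_{u,x}(\xi):=y_u(x,\xi)-\psi(x),\qquad u\in\Uad,\quad x\in\supp\m,
\]
are $\beta$-nondegenerate with common constants.
\end{assumption}
Section~\ref{s:ex} derives this assumption from explicit conditions on the data.

\section{Conditioning of the smoothed Moreau--Yosida approximation}\label{s:cond}
From now on $\gamma\ge3$ and $0\le\varepsilon\le\gamma^{-1/2}$. With a constant $C_1\ge1$ to be fixed in Lemma~\ref{lem:env}, put
\begin{equation}\label{eq:W}
\lambda=C_1\log^\beta\gamma,\qquad W(s)=e^{-\lambda s_+},\qquad\text{so that}\quad W(s+t)\le e^{\lambda|t|}W(s).
\end{equation}
For $\varepsilon=0$ we read $g_\varepsilon g_\varepsilon'$ as the Lipschitz function $\min(s,0)$. The gradient of the cost is
\begin{equation}\label{eq:grad}
(\nabla J_\gamma(u),v)=\E(y_u-y_d,Sv)+\alpha(u,v)+\gamma\int\E\big[(g_\varepsilon g_\varepsilon')(F_{u,x})\,(Sv)(x)\big]\dd\m(x).
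\end{equation}

\begin{lemma}\label{lem:soft}
We have $g_\varepsilon(s)\ge s_-$. On any fixed bounded interval, $g_\varepsilon^2$, $|g_\varepsilon g_\varepsilon'|$ and $|(g_\varepsilon g_\varepsilon')'|$ are at most $CW$. The functions $g_\varepsilon^2$ and $g_\varepsilon g'_\varepsilon$ extend holomorphically to $\{\operatorname{Re}s\ne0\}$, with locally uniform bounds independent of $\varepsilon$.
\end{lemma}
\begin{proof}
The case $\varepsilon=0$ is clear. Otherwise
\[
s_-\le g_\varepsilon(s)\le s_-+\varepsilon e^{-|s|/\varepsilon},\qquad|g'_\varepsilon(s)|\le e^{-s_+/\varepsilon},\qquad0\le g''_\varepsilon(s)\le\varepsilon^{-1}e^{-|s|/\varepsilon}.
\]
So the three functions are at most $Ce^{-\sqrt\gamma s_+}$. This is at most $CW(s)$ on a bounded interval, because $\lambda-\sqrt\gamma$ is bounded above. For $\operatorname{Re}s>0$ we have $|e^{-s/\varepsilon}|\le e^{-\operatorname{Re}s}<1$, which gives the extension. For $\operatorname{Re}s<0$ use $g_\varepsilon(s)=g_\varepsilon(-s)-s$.
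\end{proof}

\subsection{Polylogarithmic condition number}
The cost $J_\gamma$ is $\alpha$-strongly convex, so it remains to bound its curvature from above.

\begin{theorem}\label{thm:cond}
Let Assumptions~\ref{as:pde}, \ref{as:cost} and \ref{as:nd} hold. If $u\in\Uad$ and $J_\gamma(u)\le E$ with $E\ge1$, then
\begin{equation}\label{eq:viol}
\int\Prob[y_u(x)<\psi(x)]\dd\m(x)\le\int\E W(F_{u,x})\dd\m(x)\le CE\lambda^2/\gamma .
\end{equation}
Moreover, $\nabla J_\gamma$ is Lipschitz with constant $CE\lambda^2$ on the ball of radius $1/\lambda$ about $u$ in $L^2(D)$, and $\|\nabla J_\gamma(u)\|\le CE\lambda$.
\end{theorem}

The proof rests on two lemmas, in which $F$ is $\beta$-nondegenerate, $1\le\beta<1+2\sigma$ and $\|F\|_\Hol\le C$. They show that, up to probability $O(1/\gamma)$, a fixed fraction of all violations has depth at least $1/\lambda$.

\begin{lemma}\label{lem:doubling}
Let $h=c_0m^{-\beta}/4$. For all sufficiently large $m$ and all $|s|\le b/2$,
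\[
\Prob[F\le s+h]\le10\,\Prob[F\le s]+e^{-m/18}.
\]
\end{lemma}
\begin{proof}
We prove the inequality conditionally on $z=\xi^{[m]}$. By \eqref{eq:cauchy}, $|F(\xi)-F(z)|\le Cm^{-\sigma}$. If $|F(z)|>b$, the event $B=\{s<F\le s+h\}$ is therefore empty for large $m$.

Otherwise choose a set $I$ of $m$ indices $j>m$ such that $c_j=\partial_jF(z)$ satisfies $|c_j|\ge c_0m^{-\beta}$. Define
\[
\Theta(\xi)_j=\xi_j-\operatorname{sign}(c_j)\frac{1-\xi_j^2}{m}\quad(j\in I),\qquad\Theta(\xi)_j=\xi_j\quad(j\notin I).
\]
In each variable $j\in I$ this is an increasing bijection of $[-1,1]$. Its Jacobian is at least $(1-2/m)^m\ge1/9$. Since $\|\Theta(\xi)-\xi\|_\sigma\le m^{-1-\sigma}$, the second estimate in \eqref{eq:cauchy} gives
\[
F(\Theta(\xi))-F(\xi)\le-c_0m^{-1-\beta}\sum_{j\in I}(1-\xi_j^2)+Cm^{-1-2\sigma}.
\]
The summands lie in $[0,1]$ and have mean $2/3$. By Hoeffding's inequality, the event $B'$ that their sum is at least $m/2$ fails with probability at most $e^{-m/18}$. On $B'$ the right hand side is at most $-h$ for large $m$, because $\beta<1+2\sigma$. Thus $\Theta$ maps $B\cap B'$ injectively into $\{F\le s\}$, and $\Prob[B\cap B'\mid z]\le9\,\Prob[F\le s\mid z]$.
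\end{proof}

\begin{lemma}\label{lem:env}
If $C_1$ is large enough, then $\E W(F)\le200\,(\Prob[F\le-1/\lambda]+1/\gamma)$.
\end{lemma}
\begin{proof}
Take $18\log\gamma\le m\le C\log\gamma$ so large that Lemma~\ref{lem:doubling} applies and $h\le b/2$. Then $\pi(s)=\Prob[F\le s]+1/\gamma$ satisfies $\pi(s+h)\le10\pi(s)$ for $|s|\le b/2$. Hence $\pi(s)\le10^{2+s/h}\pi(-h)$ for $0\le s\le b/2$. For $s>b/2$ we use $\Prob[F\le s]\le1\le\gamma\pi(-h)$.

Choose $C_1$ such that $\lambda\ge\max(5/h,4b^{-1}\log\gamma)$. Both cases then give $\Prob[F\le s]\le100e^{\lambda s/2}\pi(-h)$, and
\[
\E W(F)=\int_0^\infty\lambda e^{-\lambda s}\,\Prob[F\le s]\dd s\le200\,\pi(-h)\le200\,\pi(-1/\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
By Markov's inequality, $\Prob[F_{u,x}\le-1/\lambda]\le\lambda^2\E g_\varepsilon(F_{u,x})^2$. The integral of the right hand side over $x$ is at most $2E\lambda^2/\gamma$. Lemma~\ref{lem:env} now yields \eqref{eq:viol}.

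If $u',u''$ lie in the ball, then $F_{u',x}$ and $F_{u'',x}$ differ from $F_{u,x}$ by at most $C/\lambda$ (Lemma~\ref{lem:hol}). By Lemma~\ref{lem:soft} and \eqref{eq:W},
\[
|(g_\varepsilon g'_\varepsilon)(F_{u',x})-(g_\varepsilon g'_\varepsilon)(F_{u'',x})|\le CW(F_{u,x})\|u'-u''\|.
\]
Inserting this and \eqref{eq:viol} into \eqref{eq:grad} gives the Lipschitz bound. Finally, a step of length $1/\lambda$ in the direction of $-\nabla J_\gamma(u)$ shows that $0\le E-\|\nabla J_\gamma(u)\|/\lambda+CE$, since $J_\gamma\ge0$.
\end{proof}

\section{Tensor train gradient method for the smoothed Moreau--Yosida problem}\label{s:alg}
\subsection{Complexity estimates}
One \emph{work unit} is any of the following:
\begin{itemize}
\item one deterministic forward or adjoint solve in $V$;
\item one assembly or application of the stiffness form of a single $a_j$, of a load $f_j$, or of the mass form;
\item one projection onto $\Uad$;
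\item one arithmetic operation, comparison or exponential, applied to a number or componentwise to spatial vectors.
\end{itemize}
With $n_y$ finite element nodes and a nodal measure $\m$, a unit of the last kind takes $O(n_y)$ operations. The constants in the assumptions are regarded as known. So are a univariate Gauss rule and the Fourier coefficients of one explicit univariate function, which amount to polylogarithmically many numbers in $\gamma/\tol$. Let
\begin{equation}\label{eq:kappa}
\kappa_*=\begin{cases}2\sigma-1/2,&\beta<1+4\sigma/3\quad\text{(case A)},\\ \sigma-1/2,&1+4\sigma/3\le\beta<1+2\sigma\quad\text{(case B)}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:pde}, \ref{as:cost} and \ref{as:nd} hold, and let $0<\kappa<\kappa_*$. There are $C$ and $\vartheta\in(0,1)$ with the following property. For all $\gamma\ge3$, $0\le\varepsilon\le\gamma^{-1/2}$ and $0<\tol<1/2$, Algorithm~\ref{alg} returns $\tilde u\in\Uad$ with
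\[
J_\gamma(\tilde u)-J_\gamma(u^\gamma)\le\tfrac\alpha2\tol^2,\qquad\|\tilde u-u^\gamma\|\le\tol ,
\]
and the number of work units is at most
\begin{equation}\label{eq:work}
\exp(C\log^\vartheta\gamma)\,\tol^{-1/\kappa}.
\end{equation}
\end{theorem}

The last expectation in \eqref{eq:grad} is multiplied by $\gamma$. An algebraic bound on the absolute quadrature error would therefore lead to a power of $\gamma$ in the work. We need a relative bound.

\begin{theorem}\label{thm:quad}
Let $F$ be $\beta$-nondegenerate, with $1\le\beta<1+2\sigma$ and $\|F\|_\Hol\le M$. Let $\kappa,\gamma,\varepsilon,\tol$ be as in Theorem~\ref{thm:main}, and let $\phi$ be $1_{(-\infty,0)}$, $g_\varepsilon^2$ or $g_\varepsilon g'_\varepsilon$. There is a functional
\begin{equation}\label{eq:Q}
Q(H)=\sum_{z\in Z}\sum_{\nu\in\Lambda}q_{z,\nu}\,[H(z+\cdot)]_\nu
\end{equation}
such that
\[
|Q(H)-\E[\phi(F)H]|\le\tol\,\big(\Prob[F<0]+1/\gamma\big)\,\|H\|_\Hol\qquad\text{for all }H\in\Hol .
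\]
The grid $Z\subset\Xi$ and the downward closed set $\Lambda$ depend on $F$ only through $M$, $\beta$ and the constants of Definition~\ref{def:nd}. The weights are computed from the numbers $[F(z+\cdot)]_\nu$, $z\in Z$, $\nu\in\Lambda$. Both $|Z||\Lambda|$ and the number of operations obey a bound of the form \eqref{eq:work}.
\end{theorem}

We construct $Q$ first, and then split the proof of Theorem~\ref{thm:quad} into three lemmas.

\subsection{Band-limited smoothing and tensor train decomposition}\label{s:constr}
\paragraph{Normalization.} Rescale $F$, $b$, $\lambda$ and the argument of $\phi$ by a constant, leaving $W(F)$ unchanged, and divide $\phi$ by a constant. By Lemma~\ref{lem:soft} we may then assume that $\|F\|_\Hol\le1/2$, $b\le1/2$, $\|H\|_\Hol\le1$ and $|\phi|\le W$ on $[-\pi,\pi]$. We may also assume that $\phi$ is holomorphic and bounded by $1$ on every disc of radius $b/8$ with real center $s$, $b/4\le|s|\le1/2$. Extend $\phi$ from $[-\pi,\pi)$ periodically. Then
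\begin{equation}\label{eq:phiW}
|\phi(s+t)|\le\min\big(1,\,e^{\lambda|t|}W(s)\big),\qquad|s|\le1,\ t\in\R .
\end{equation}
Indeed, this follows from \eqref{eq:W} if $|t|\le2$, and otherwise $e^{\lambda|t|}W(s)\ge1$.

\paragraph{Parameters.} Fix $\kappa<\kappa_1<\kappa_*$. Choose $\tau<\sigma$ so close to $\sigma$ that
\[
\text{case A: }\ \omega:=2\tau/3,\ \ \kappa_1<2\tau-\tfrac12;\qquad\text{case B: }\ \omega:=\tau,\ \ \kappa_1<\tau-\tfrac12,
\]
and $\beta<1+2\omega$ in either case. Let $\delta=(1+2\omega-\beta)/(2+2\omega)\in(0,1)$. With a large constant integer $L_0$, put
\begin{gather*}
L=\lceil\log(\gamma/\tol)\rceil+L_0,\qquad d=\lceil L^{1-\delta}\rceil,\qquad T=\lceil L^{\beta+\delta}\rceil,\\
r=4d^{-\omega},\qquad\rho_j=rj^\tau,\qquad d'=d+\lceil r^{-1/(\sigma-\tau)}\rceil .
\end{gather*}
Since $\beta+\delta-2\omega(1-\delta)=1-\delta$ and $\lambda\le CL^\beta$, we have
\begin{equation}\label{eq:par}
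Tr^2\le Cd,\qquad\lambda L/T\le Cd,\qquad\lambda\le T,\qquad r\le r_0,\qquad\rho_j\ge4(j/d)^\tau .
\end{equation}
The point of this choice is that $L^{Cd}=e^{o(L)}$, so a full tensor grid in $d$ variables is affordable.

\paragraph{Smoothing.} Let $\Phi=K*\phi$, where
\[
K(t)=\frac{\sin 2Tt}{\pi t}\left(\frac{\sin(Tt/2L)}{Tt/2L}\right)^{2L}.
\]
The Fourier transform $\hat K$ is the convolution of $1_{[-2T,2T]}$ with a probability density on $[-T,T]$. It takes values in $[0,1]$, equals $1$ on $[-T,T]$ and vanishes outside $[-3T,3T]$. Thus $\Phi(s)=\sum_{|k|\le3T}\Phi_ke^{iks}$ with $\Phi_k=\hat K(k)\phi_k$, where $\phi_k$ are the Fourier coefficients of $\phi$.

\paragraph{Separation of variables.} Let $Z$ be the tensor Gauss--Legendre grid in the first $d$ variables, with $n_\xi=\lceil C_2T\rceil$ points per variable and all other variables zero. Denote its probability weights by $\mathsf w_z$ and its Lagrange polynomials by $\ell_z$. For $z\in Z$ and $\zeta$ supported in $\{j>d\}$, define
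\[
c_j=\begin{cases}\partial_jF(z),&d<j\le d',\\0,&j>d',\end{cases}\qquad X(\zeta)=F(z)+\sum_{j>d}c_j\zeta_j,\qquad R(\zeta)=F(z+\zeta)-X(\zeta).
\]
For multi-indices of finite support in $\{j>d\}$, let
\[
\varpi_\nu=\prod_{j:\nu_j>0}2^{\nu_j}(j/d)^{\kappa_1},\qquad\Lambda=\{\nu:\varpi_\nu\le1/\eta\},\qquad\eta=\tol\cdot L^{-C_3d}.
\]
Here $C_2,C_3$ are large constants. The set $\Lambda$ is finite and downward closed, and it contains the unit indices $e_j$ for $d<j\le d'$. We define $Q(H)$ as the exact expectation of
\begin{equation}\label{eq:tt}
\sum_{z\in Z}\ \sum_{|k|\le3T}\ \sum_{\nu\in\Lambda}\Phi_k\,e^{ikF(z)}\,[e^{ikR}H(z+\cdot)]_\nu\ \ell_z(\xi_1,\dots,\xi_d)\prod_{j>d}\xi_j^{\nu_j}e^{ikc_j\xi_j}.
\end{equation}
Each term is a product of univariate functions. Hence \eqref{eq:tt} is a functional TT with diagonal cores and ranks at most $(6T+1)|Z||\Lambda|$. We shall use only the accuracy of its expectation. With $\mu_l(t)=\frac12\int_{-1}^1s^le^{its}\dd s$, the functional has the form \eqref{eq:Q}, where
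\begin{equation}\label{eq:weights}
q_{z,\nu'}=\mathsf w_z\sum_{|k|\le3T}\Phi_ke^{ikF(z)}\sum_{\nu\in\Lambda,\ \nu\ge\nu'}[e^{ikR}]_{\nu-\nu'}\prod_{j>d}\mu_{\nu_j}(kc_j).
\end{equation}

\subsection{Error and cost of the quadrature}
Fix a constant $d_0$ such that $|F(\xi)-F(\xi^{[d_0]})|\le b/4$ on $\Xi$, and let $A=\{|F(\xi^{[d_0]})|\le b/2\}$.

\begin{lemma}\label{lem:fourier}
For all real $t$, $\ |\E[1_Ae^{itF}H]|\le C\exp(-c|t|^{1/\beta})$.
\end{lemma}
\begin{proof}
We may take $|t|$ large. Let $m=\lfloor(c_0|t|/16)^{1/\beta}\rfloor\ge d_0$, and condition on $z=\xi^{[m]}$, which determines $1_A$. On $A$ we have $|F(z)|\le b$. So there is a set $I$ of $m$ indices $j>m$ with $|t\,\partial_jF(z)|\ge16$. Condition also on the remaining variables outside $I$, and write
\[
e^{itF(z+\zeta)}H(z+\zeta)=e^{it(F(z)+F'(z)\zeta)}\,h(\zeta_I).
\]
By \eqref{eq:cauchy} and $\beta<1+2\sigma$, on the polydisc $|\zeta_j|\le2$, $j\in I$, we have $|h|\le\exp(C|t|m^{-2\sigma})\le2^m$. Therefore $|[h]_\nu|\le2^{m-|\nu|}$. Integration by parts gives $|\mu_l(t')|\le2/|t'|$ for all $l\ge0$. Integrating the Taylor series of $h$ term by term, we bound the conditional expectation by $2^m\big(\frac18\sum_{l\ge0}2^{-l}\big)^m=2^{-m}$.
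\end{proof}

\begin{lemma}\label{lem:smooth}
We have $|\E[(\phi-\Phi)(F)H]|\le Ce^{-L}$. For real $|s|\le1$, complex $w$ and all $m\ge0$,
\begin{equation}\label{eq:Phi}
|\Phi^{(m)}(s+w)|\le(11T)^m\,e^{4T|w|+Cd}\,\big(W(s)+e^{-L}\big).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fourier}, the image of the complex measure $1_AH\dd\Prob$ under $F$ has a smooth density supported in $[-\frac12,\frac12]$. Parseval's identity and $T^{1/\beta}\ge L^{1+\delta/\beta}$ give
\[
|\E[1_A(\phi-\Phi)(F)H]|\le C\sum_{|k|>T}e^{-c|k|^{1/\beta}}\le Ce^{-L}.
\]
For real $t,t'$ the kernel satisfies
\[
|K(t+it')|\le e^{3T|t'|}\bar K(t),\qquad\bar K(t):=\min\Big(2T,\frac1{|t|}\Big)\min\Big(1,\frac{2L}{T|t|}\Big)^{2L}.
\]
Outside $A$, the value $s=F(\xi)$ satisfies $b/4\le|s|\le1/2$. The Taylor polynomial of degree $L-1$ of $\phi$ at $s$ differs from $\phi(s-t)$ by at most $(L+1)(16|t|/b)^L$ for all real $t$. For $|t|\le b/16$ this is Cauchy's estimate of the remainder, and for larger $|t|$ we bound each term separately. The kernel has integral one and vanishing moments of orders $1,\dots,L-1$. Since $\int\bar K(t)|t|^L\dd t\le4L^{-1}(2L/T)^L$, we obtain
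\[
|\phi(s)-\Phi(s)|\le8\big(32L/(bT)\big)^L\le8e^{-L}.
\]
This proves the first claim.

Next let $t_0=2eL/T$, so that $\int_{|t|\le t_0}\bar K\le8eL$ and $\int_{|t|>t_0}\bar K\le e^{-L}$. We have
\[
\Phi(s+w)=\int K(t+i\operatorname{Im}w)\,\phi(s+\operatorname{Re}w-t)\dd t .
\]
Splitting the integral at $|t|=t_0$ and using \eqref{eq:phiW} and $\lambda\le T$ gives
\[
|\Phi(s+w)|\le e^{4T|w|}\big(8eLe^{\lambda t_0}W(s)+e^{-L}\big).
\]
By \eqref{eq:par} this is \eqref{eq:Phi} for $m=0$. Cauchy's estimate on the circle of radius $m/(4T)$ gives the general case, since $4e<11$.
\end{proof}

\begin{lemma}\label{lem:tt}
If $C_2$ is large enough, then, with $C$ independent of $C_3$,
\[
|Q(H)-\E[\Phi(F)H]|\le e^{-L}+\eta L^{Cd}\big(\E W(F)+e^{-L}\big).
\]
\end{lemma}
\begin{proof}
\emph{The first $d$ variables.} Write $\E_z$ for the expectation conditional on $\xi^{[d]}=z$. In each $z_j$, the function $\E_z[\Phi(F)H]$ is holomorphic on the $r_0$-neighborhood of $[-1,1]$, and by \eqref{eq:Phi} it is bounded there by $e^{CT}$. The univariate Gauss rule thus has error at most $e^{CT-cn_\xi}$ \cite[Thm.~19.3]{Tr}. The weights are positive, so the product rule has at most $d$ times this error. This is below $e^{-L}$ for large $C_2$.

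\emph{The remaining variables.} Fix $z\in Z$. On the polydisc $|\zeta_j|\le\rho_j$, $j>d$, which contains the real cube, \eqref{eq:cauchy} yields
\[
|R(\zeta)|\le Cr^2+r\sum_{j>d'}j^\tau|\partial_jF(z)|\le Cr^2+Cr\,(d')^{\tau-\sigma}\le Cr^2 .
\]
In particular $|X|\le1$ on the real cube. Treat the linear part as a separate variable $s\in[-1,1]$, and put
\[
G(s,\zeta)=\Phi(s+R(\zeta))H(z+\zeta),\qquad G_\nu(s)=[G(s,\cdot)]_\nu .
\]
Then $\E_z[\Phi(F)H]=\E_zG(X,\zeta)$, while $Q(H)=\sum_z\mathsf w_z\sum_{\nu\in\Lambda}\E_z[\zeta^\nu G_\nu(X)]$.

By \eqref{eq:Phi} and $Tr^2\le Cd$, we have $|\partial_s^mG|\le(11T)^m\Omega(s)$ on the polydisc, where $\Omega=e^{Cd}(W+e^{-L})$. Parseval's identity on finite-dimensional tori gives
\begin{equation}\label{eq:pars}
\sum_\nu\rho^{2\nu}|G_\nu^{(m)}(s)|^2\le(11T)^{2m}\Omega(s)^2,\qquad m\ge0 .
\end{equation}
Let $I_\nu=\{j:\nu_j=1\}$ in case A, and $I_\nu=\emptyset$ in case B. In each variable $j\in I_\nu$ we integrate by parts, using $\E[\zeta_jh(\zeta_j)]=\frac12\E[(1-\zeta_j^2)h'(\zeta_j)]$. This gives
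\[
|\E_z[\zeta^\nu G_\nu(X)]|\le\E_z|\tilde G_\nu(X)|\prod_{j\in I_\nu}11T|c_j|,\qquad\tilde G_\nu:=(22T)^{-|I_\nu|}G_\nu^{(|I_\nu|)} .
\]
By \eqref{eq:pars}, $\sum_\nu\rho^{2\nu}|\tilde G_\nu|^2\le\sum_m4^{-m}\Omega^2\le2\Omega^2$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:cs}
\sum_\nu\varpi_\nu\,|\E_z[\zeta^\nu G_\nu(X)]|\le\sqrt{2\Sigma}\;\E_z\Omega(X),\qquad
\Sigma=\prod_{j>d}\Big(1+x_j^2+(j/d)^{2\kappa_1}\sum_{l\ge2}(2/\rho_j)^{2l}\Big),
\end{equation}
where $x_j=22T|c_j|(j/d)^{\kappa_1}/\rho_j$ in case A, and $x_j=2(j/d)^{\kappa_1}/\rho_j$ in case B.

We claim that $\Sigma\le e^{Cd}$. By \eqref{eq:par}, the last term in each factor is at most $(j/d)^{2\kappa_1-4\tau}$. These bounds sum to at most $Cd$, because $4\tau-2\kappa_1>1$. In case B, the terms $x_j^2\le(j/d)^{2\kappa_1-2\tau}$ also sum to at most $Cd$. In case A, $\kappa_1<2\tau$ and $d^{-2\tau}=r^3/64$ imply $x_j\le Tr^2j^\tau|c_j|$. Hence $\sum_jx_j\le Cd$ by \eqref{eq:cauchy} and \eqref{eq:par}. Since $1+x^2\le e^x$ for $x\ge0$, the claim follows.

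In particular, $\sum_\nu\E_z[\zeta^\nu G_\nu(X)]$ converges absolutely. Its sum is $\E_zG(X,\zeta)$. To see this, truncate the second argument of $G$ to finitely many variables, where the Taylor series converges uniformly, and pass to the limit by continuity. Since $\eta\varpi_\nu>1$ outside $\Lambda$, \eqref{eq:cs} bounds the error at the node $z$ by $\eta e^{Cd}(\E_zW(X)+e^{-L})$.

\emph{Return to the original measure.} We have $W(X)\le e^{Cd}W(F)$, because $\lambda|R|\le CTr^2$. Moving each of $z_1,\dots,z_d$ by at most $1/T$ changes $F$ by at most $C/T$, and hence $W(F)$ by a bounded factor. The set of points so obtained has probability at least $(2T)^{-d}$. Thus $\E_zW(F)\le C(2T)^d\,\E W(F)$. Averaging over $z\in Z$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
We have $e^{-L}\le e^{-L_0}\tol/\gamma$. Lemmas~\ref{lem:smooth}, \ref{lem:tt} and \ref{lem:env} therefore give the error bound for large $L_0$ and $C_3$.

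For the cost, fix $1/\kappa_1<p<1/\kappa$. The number of pairs $\nu'\le\nu\in\Lambda$ is
\begin{equation}\label{eq:pairs}
\sum_{\nu\in\Lambda}\prod_j(1+\nu_j)\le\eta^{-p}\prod_{j>d}\Big(1+(d/j)^{p\kappa_1}\sum_{l\ge1}(1+l)2^{-lp}\Big)\le\eta^{-p}e^{Cd}.
\end{equation}
The coefficients of $e^{ikR}$ follow from $[e^{ikR}]_0=1$ and
\[
|\nu|\,[e^{ikR}]_\nu=ik\sum_{0\ne\nu'\le\nu}|\nu'|\,[R]_{\nu'}[e^{ikR}]_{\nu-\nu'}.
\]
Every $\nu\in\Lambda$ has $|\nu|\le\log_2(1/\eta)\le CL$. The moments $\mu_l$ are elementary, and at most $d'+|\nu|$ factors of the product in \eqref{eq:weights} differ from one. So each node, frequency and pair costs at most $L^C$ operations, including the enumeration of $\Lambda$. As $|Z|=n_\xi^d$, the total is at most $L^{Cd}\tol^{-p}$.

With $\vartheta=1-\delta/2$ we have
\[
d\log L\le CL^\vartheta\le C\log^\vartheta\gamma+C\log^\vartheta(1/\tol).
\]
The last term is absorbed by the gap between $p$ and $1/\kappa$.
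\end{proof}

\begin{remark}\label{rem:Q0}
Lemma~\ref{lem:tt} and \eqref{eq:Phi} do not use nondegeneracy. Taking $F=0$, $\phi=\Phi=1$ and $\lambda=0$ gives a functional $Q_0$, on the same $Z$ and $\Lambda$, with $|Q_0(H)-\E H|\le\tol\,\|H\|_\Hol$.
\end{remark}

\subsection{Gradient evaluation and the algorithm}
For $z\in Z$, the coefficients $y_\nu=[y_u(z+\cdot)]_\nu$ satisfy the usual Taylor recursion \cite{CD}
\begin{equation}\label{eq:rec}
(a(z)\nabla y_\nu,\nabla\chi)=\big([u+f(z+\cdot)]_\nu,\chi\big)-\sum_{j:\nu_j>0}(a_j\nabla y_{\nu-e_j},\nabla\chi),\qquad\chi\in V .
\end{equation}
It takes one solve per index and serves all points $x$ at once. The functionals $Q_x$ for $F=F_{u,x}$ and $\phi=g_\varepsilon g'_\varepsilon$ are then obtained by componentwise operations. We define the approximate gradient $\tilde g$ by
\begin{equation}\label{eq:gt}
(\tilde g,v)=Q_0\big((y_u-y_d,Sv)\big)+\alpha(u,v)+\gamma\int Q_x\big((Sv)(x)\big)\dd\m(x).
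\end{equation}
The first and last terms are explicit linear functionals of the coefficients $[S(z+\cdot)v]_\nu$. For each $z$, these coefficients solve the triangular system \eqref{eq:rec} with $v$ in place of $u+f$. Solving the transposed system therefore yields $\tilde g$, with one adjoint solve per index. By \eqref{eq:pairs}, the work for one gradient obeys a bound of the form \eqref{eq:work}.

\begin{algorithm}[ht]
\caption{Projected gradient method with tensor train quadrature}\label{alg}
\begin{algorithmic}[1]
\Require $\gamma$, $\varepsilon$, $\tol$, any $u\in\Uad$, large constants $C_4,C_5,C_6$.
\For{$\gamma'=\min(3\cdot2^i,\gamma)$, $i=0,1,\dots,\lceil\log_2(\gamma/3)\rceil$}
\State Set $\lambda=C_1\log^\beta\gamma'$ and $\mathcal L=C_4\lambda^2$.
\State Build $Z$ and $\Lambda$ as in Section~\ref{s:constr}, for penalty $\gamma'$ and tolerance $\tol/(C_5\lambda^2)$.
\For{$\lceil C_6\lambda^2\log(1/\tol)\rceil$ steps}
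\State Solve \eqref{eq:rec} and compute the weights \eqref{eq:weights}.
\State Compute $\tilde g$ from \eqref{eq:gt}, with $\gamma'$ in place of $\gamma$.
\State Replace $u$ by the projection of $u-\tilde g/\mathcal L$ onto $\Uad$.
\EndFor
\EndFor
\State \Return $\tilde u=u$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At every level $\gamma'\le\gamma$ we have $\gamma'\varepsilon^2\le1$. Evaluating the cost at a feasible control gives $\min_{\Uad}J_{\gamma'}\le E_0$ for a constant $E_0$. Fix a constant $E\ge\max(\sup_{\Uad}J_3,\,2E_0+2)$.

Consider one step $u\mapsto u^+$ at level $\gamma'$, with $J_{\gamma'}(u)\le E$. Let $u'$ be the minimizer at this level, and put $\Delta(u)=J_{\gamma'}(u)-J_{\gamma'}(u')$. By Theorem~\ref{thm:quad}, Remark~\ref{rem:Q0} and \eqref{eq:viol},
\[
\mathsf e:=\|\tilde g-\nabla J_{\gamma'}(u)\|\le\frac{C\,\tol}{C_5\lambda^2}\Big(1+\gamma'\int\Prob[F_{u,x}<0]\dd\m\Big)\le\frac{C\,\tol}{C_5}.
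\]
Let $\Delta_0=\min(1,\alpha\,\tol^2/2)$, and choose $C_5$ so that $3\mathsf e^2/\alpha\le\Delta_0/2$. By Theorem~\ref{thm:cond}, for large $C_4$ the step has length at most $\|\tilde g\|/\mathcal L\le1/\lambda$, and the gradient is $\mathcal L/2$-Lipschitz along it. Young's inequality gives
\[
J_{\gamma'}(u^+)\le J_{\gamma'}(u)+(\tilde g,u^+-u)+\tfrac{\mathcal L}2\|u^+-u\|^2+\mathsf e^2/\mathcal L .
\]
The point $u^+$ minimizes the right hand side over $\Uad$. Compare it with $u+\theta(u'-u)$, where $\theta=\alpha/(2\mathcal L)\le1$. Strong convexity then yields
\[
\Delta(u^+)\le(1-\theta)\Delta(u)+\theta\Big(\mathsf e\|u'-u\|-\frac\alpha4\|u'-u\|^2\Big)+\frac{\mathsf e^2}{\mathcal L}
\le(1-\theta)\Delta(u)+\theta\,\frac{\Delta_0}2 .
\]
Hence the iterates keep $J_{\gamma'}\le E$, and for large $C_6$ the level ends with $\Delta\le\Delta_0$. Since $J_{2\gamma'}\le2J_{\gamma'}$, the next level starts with a cost of at most $2(E_0+1)\le E$. By induction the output has the stated cost gap, and strong convexity gives $\|\tilde u-u^\gamma\|\le\tol$.

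There are $O(\log^{2\beta+1}\gamma\,\log(1/\tol))$ steps. We apply Theorem~\ref{thm:quad} with an order slightly above $\kappa$ to absorb the factor $\log(1/\tol)$. Powers of $\log\gamma$ are absorbed by the exponential in \eqref{eq:work}.
\end{proof}

\begin{corollary}\label{cor:joint}
In the setting of Theorem~\ref{thm:main}, let $\psi$ be H\"older continuous, and let $\m(\{x':|x'-x|\le t\})\ge ct^n$ for $x\in\supp\m$ and $t\le1$. Let $J^*$ be the optimal value of \eqref{eq:pa}--\eqref{eq:pc}. For $0<p<1/2$, at most $\exp(C\log^\vartheta(1/p))\,\tol^{-1/\kappa}$ work units produce $\tilde u\in\Uad$ with
\[
J(\tilde u)\le J^*+\tfrac\alpha2\tol^2,\qquad\Prob\big[y_{\tilde u}\ge\psi\text{ on }\supp\m\big]\ge1-p .
\]
\end{corollary}
\begin{proof}
Take $\varepsilon=0$. Then $J_\gamma(u^\gamma)\le J^*$ and $J\le J_\gamma$, which gives the first claim. Let $h$ be a common H\"older exponent of $\psi$ and the states. If the constraint fails at $x_0\in\supp\m$, then $F_{\tilde u,x}\le C/\lambda$ for $|x-x_0|\le\lambda^{-1/h}$. Hence $\int W(F_{\tilde u,x})\dd\m\ge c\lambda^{-n/h}$. By \eqref{eq:viol} and Markov's inequality, this has probability at most $C\lambda^{2+n/h}/\gamma\le C\gamma^{-1/2}$. Choose $\gamma=Cp^{-2}$.
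\end{proof}

\section{Examples}\label{s:ex}
Let $\varphi(x)=\prod_{i=1}^n(1-|x_i|)_+$ and $\bar c,\sigma_0>0$. We use those functions
\[
\varphi_{\ell,k}(x)=\bar c\,2^{-n\sigma_0\ell}\varphi(2^\ell x-k),\qquad\ell\ge0,\ k\in\mathbb Z^n,
\]
that do not vanish identically on $D$, enumerated level by level. Level $\ell$ has at most $C2^{n\ell}$ members, and their sum on $D$ is $\bar c\,2^{-n\sigma_0\ell}$. The decay condition of Assumption~\ref{as:pde} therefore holds for every $\sigma<\sigma_0$.

\begin{lemma}\label{lem:many}
Let $\|w\|_{L^p}\le C$ for some $p>1$. Suppose that $|\int_D\chi w|\ge c$ for some $\chi$ in a fixed compact subset of $C(\overline D)$. Then, for $m\ge m_0$, at least $2m$ of the integrals $\int_D\varphi_{\ell,k}w$ have modulus at least $c_0m^{-1-\sigma_0}$. The constants $c_0,m_0$ do not depend on the particular $w$ and $\chi$.
\end{lemma}
\begin{proof}
Put $w_k=2^{n\ell}\int_D\varphi(2^\ell x-k)w\dd x$. Insert the partition of unity into $\int\chi w$ and freeze $\chi$ on each support. By equicontinuity, $2^{-n\ell}\sum_k|w_k|\ge c'$ for all $\ell\ge\ell_0$. By Jensen's inequality, $2^{-n\ell}\sum_k|w_k|^p\le\|w\|_{L^p}^p$.

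For a small constant $c''$, the terms with $|w_k|<c''$ contribute at most $c'/2$ to the first sum. H\"older's inequality then shows that $|w_k|\ge c''$ for at least $c'''2^{n\ell}$ indices. For these, $|\int\varphi_{\ell,k}w|\ge\bar c\,c''2^{-n\ell(1+\sigma_0)}$. Take the smallest $\ell$ with $c'''2^{n\ell}\ge2m$.
\end{proof}

\subsection{Multilevel random coefficient}\label{s:ex1}
\begin{proposition}\label{prop:coef}
Let $a=a_0+\sum\xi_{\ell,k}\varphi_{\ell,k}$ with $a_0\in C(\overline D)$, let $f$ be deterministic, and let $|\psi|\ge\psi_0>0$ on $\supp\m$. Suppose that Assumptions~\ref{as:pde} and \ref{as:cost} hold, with $3\sigma_0/4<\sigma<\sigma_0$. Then Assumption~\ref{as:nd} holds with $\beta=1+\sigma_0$. Its constants depend on $V$ only through the stability estimate. Thus Theorem~\ref{thm:main} applies to every $0<\kappa<2\sigma_0-1/2$.
\end{proposition}
\begin{proof}
For $v\in V\cap W^{1,q}(D)$ we have $v(x)=\int\mathbf k_x\cdot\nabla v$, where $\mathbf k_x$ is the gradient of the fundamental solution of $-\Delta$ with pole $x$. Let $q'$ be the conjugate exponent of $q$, and choose $q'<q_1<2$ with $(n-1)q_1<n$. Then $\|\mathbf k_x\|_{L^{q_1}}\le C$. By symmetry and interpolation, $P(\xi)$ is uniformly bounded on $L^{q_1}$. Hence $w=\nabla y_u\cdot P(\xi)\mathbf k_x$ is bounded in $L^p$, where $1/p=1/q+1/q_1<1$.

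We have $P(a\nabla y_u)=\nabla y_u$ and $\nabla\partial_jy_u=-P(a_j\nabla y_u)$. The symmetry of $P$ gives
\begin{equation}\label{eq:sens}
\int_Da\,w=y_u(x,\xi),\qquad\partial_jF_{u,x}(\xi)=-\int_Da_j\,w .
\end{equation}
If $|F_{u,x}(\xi)|\le\psi_0/2$, the first integral has modulus at least $\psi_0/2$. Apply Lemma~\ref{lem:many} with $\chi=a(\cdot,\xi)$. Since $\beta<1+4\sigma/3$, we are in case A, and $\sigma$ may be taken arbitrarily close to $\sigma_0$.
\end{proof}

\subsection{Multilevel random source}
In the next two examples the obstacle may change sign. As in \cite{ADO}, we require $\psi<0$ on $\partial D$. The states are uniformly H\"older continuous and vanish on $\partial D$. So, for small $b$, the inequality $|F_{u,x}(\xi)|\le b$ confines $x$ to a fixed compact set $D_0\subset D$.

\begin{proposition}
Let $V=H^1_0(D)$ and $\psi<0$ on $\partial D$. Let $f=f_0+\sum\xi_{\ell,k}\varphi_{\ell,k}$ use the even-numbered variables, and let $a$ be any affine expansion in the odd-numbered ones. If Assumptions~\ref{as:pde} and \ref{as:cost} hold with $\sigma_0/2<\sigma<\sigma_0$, then Assumption~\ref{as:nd} holds with $\beta=1+\sigma_0$.
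\end{proposition}
\begin{proof}
Let $w\in L^2(D)$ represent $v\mapsto(S(\xi)v)(x)$. Then $\|w\|\le C$, and the derivatives of $F_{u,x}$ in the source variables are $\int\varphi_{\ell,k}w$. The function $\int w=(S(\xi)1)(x)$ is continuous on the compact set $D_0\times\Xi$, and it is positive by the strong maximum principle. Apply Lemma~\ref{lem:many} with $\chi=1$.
\end{proof}

\subsection{One-dimensional Karhunen--Lo\`eve expansion}
For $D=(0,1)$ and $V=H_0^1(D)$, the function in \eqref{eq:sens} is
\begin{equation}\label{eq:w1d}
w(t)=y_u'(t)\,\frac{1_{t<x}-\varrho}{a(t)},\qquad\varrho=\frac{\int_0^xa^{-1}}{\int_0^1a^{-1}} .
\end{equation}
For $x$ in a compact subset of $D$, $\varrho$ is bounded away from $0$ and $1$.

\begin{proposition}
Let $D=(0,1)$ and $V=H_0^1(D)$. Let $a=a_0+\bar c\sum_jj^{-1-\sigma_0}\xi_j\sin(j\pi x)$ be uniformly elliptic, with $a_0$ Lipschitz and $\sigma_0>1$. Let $f$ be deterministic, let Assumption~\ref{as:cost} hold, and suppose that $\psi<0$ on $\partial D$ and $|\int_D(u+f)|\ge c$ on $\Uad$. Then Assumption~\ref{as:nd} holds with $\beta=2+\sigma_0$, for $\sigma<\sigma_0$ close to $\sigma_0$. Theorem~\ref{thm:main} applies to $0<\kappa<\sigma_0-1/2$, and to $0<\kappa<2\sigma_0-1/2$ if $\sigma_0>3$.
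\end{proposition}
\begin{proof}
Let $x\in D_0$. The coefficient is uniformly Lipschitz, so $w$ is bounded in $H^1$ on each side of $x$. From $(ay_u')(0)-(ay_u')(1)=\int(u+f)$ we get $|w(0)|+|w(1)|\ge c$. Let $w_x$ be the jump of $w$ at $x$. Integration by parts and Bessel's inequality give
\[
b_j:=j\pi\int_0^1w(t)\sin(j\pi t)\dd t=w(0)-(-1)^jw(1)+w_x\cos(j\pi x)+b_j',\qquad\sum_j|b'_j|^2\le C .
\]
Summing geometric series, we find that $N^{-1}\sum_{j\le N}b_j^2\to w(0)^2+w(1)^2+w_x^2/2$, uniformly in $u$, $\xi$ and $x\in D_0$. The $b_j$ are uniformly bounded, so for large $N$ a fixed fraction of the indices $j\le N$ has $|b_j|\ge c$. For these, $|\partial_jF_{u,x}|\ge cN^{-2-\sigma_0}$. Take $N$ proportional to $m$. The ranges of $\kappa$ follow from \eqref{eq:kappa}.
\end{proof}

\subsection{Comparison with scenario rules}
The weights \eqref{eq:weights} depend nonlinearly on the current state. The last example shows that high order is impossible, in general, when nodes and weights are fixed in advance.

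\begin{theorem}\label{thm:lower}
Let $D=(0,1)$, $V=H_0^1(D)$ and $f=0$, and let $a=1+\sum\xi_{\ell,k}\varphi_{\ell,k}$ be uniformly elliptic. Let $\m$ be the Lebesgue measure on $[\frac14,\frac34]$. For a constant obstacle $\psi$, put $\Pi_{u,\psi}(\xi)=\int(\psi-y_u(x,\xi))_+^2\dd\m$. For every $\delta_0>0$ there are $c>0$ and a compact set $\mathcal K\subset L^2(D)\times\R$ with the following properties.
\begin{enumerate}
\item[(i)] The functions $y_u(x,\cdot)-\psi$, $(u,\psi)\in\mathcal K$, $x\in\supp\m$, are $(1+\sigma_0)$-nondegenerate with common constants.
\item[(ii)] For all $N\ge1$, all $\xi^1,\dots,\xi^N\in\Xi$ and all real weights $\mathsf w_1,\dots,\mathsf w_N$,
\[
\sup_{(u,\psi)\in\mathcal K}\Big|\E\Pi_{u,\psi}-\sum_{i=1}^N\mathsf w_i\,\Pi_{u,\psi}(\xi^i)\Big|\ge cN^{-1/2-\delta_0}.
\]
\end{enumerate}
\end{theorem}
Part (ii) covers quasi-Monte Carlo rules, sparse grids and every realization of a sample average. By (i) and Theorem~\ref{thm:quad}, the same expectations are computed to accuracy $\tol$ with $C\,\tol^{-1/\kappa}$ work units, for every $0<\kappa<2\sigma_0-1/2$.

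\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix $m\ge2$ with $(m+6)/(2m-2)\le1/2+\delta_0$. Constants may depend on $m$. Choose $v_1,\dots,v_m\in C_c^\infty(0,\frac14)$ with orthonormal derivatives. For a unit vector $\theta\in\R^m$, put $v_\theta=\sum_i\theta_iv_i$ and $u_\theta=-v_\theta''$. Then $y_{u_\theta}=\theta\cdot Y$, where $Y(x,\xi)\in\R^m$ satisfies $|Y|\le B$ for a constant $B$ and is Lipschitz in $x$, uniformly in $\xi$. Let
\[
\mathcal K=\{(u_\theta,\psi):\ |\theta|=1,\ -B\le\psi\le B+2\}.
\]

\emph{Part (i).} We have $ay_{u_\theta}'=v_\theta'+\mathrm{const}$. For $x\in\supp\m$, \eqref{eq:w1d} gives $\int a^2v_\theta'\,w=1-\varrho\ge c$. Apply \eqref{eq:sens} and Lemma~\ref{lem:many} with $\chi=a^2v'_\theta$.

\emph{Part (ii).} Let $\mathsf M$ be the image of $\m\otimes\Prob$ under $Y$. At $\xi=0$ we have $\partial_jY_i=-(1-x)\int a_jv_i'$. The hat functions span a dense subspace of $L^2(D)$, so this matrix has rank $m$. By continuity, one of its $m\times m$ minors is nonzero on a set of positive $\m\otimes\Prob$ measure. By Fubini's theorem and the area formula, $\mathsf M$ dominates a nonzero absolutely continuous measure $\mathsf M_0$ on $\R^m$.

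Let $\mathsf M_N$ be the image of $\m\otimes\sum_i\mathsf w_i\delta_{\xi^i}$ under $Y$, and let $\mathsf e$ be the supremum in (ii). For a smooth function $h$ and $|s|\le B$, Taylor's formula at $B$ reads
\[
h(s)=h_2(s)-\frac12\int_{-B}^B(\psi-s)_+^2\,h'''(\psi)\dd\psi ,
\]
where $h_2$ is the quadratic Taylor polynomial. On $[-B,B]$, $h_2$ is a linear combination of the functions $(\psi-s)_+^2$ with $\psi=B,B+1,B+2$. Taking $h(s)=e^{i|k|s}$ and $s=\theta\cdot Y$, where $k=|k|\theta$, we obtain
\begin{equation}\label{eq:ridge}
\Big|\int e^{ik\cdot Y}\dd(\mathsf M-\mathsf M_N)\Big|\le C(1+|k|)^3\,\mathsf e,\qquad k\in\R^m .
\end{equation}

The measure $\mathsf M_N$ is carried by a union $\Gamma$ of $N$ curves of bounded length. Write $\Gamma_t$ for its $t$-neighborhood. For $t\le1$, the volume of $\Gamma_{2t}$ is at most $CNt^{m-1}$. Take $t=(c_1/N)^{1/(m-1)}$. By absolute continuity, $\mathsf M_0(\Gamma_{2t})\le\mathsf M_0(\R^m)/2$ if the constant $c_1$ is small.

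Let $\Psi$ be the indicator of $\{|Y|\le B+1\}\setminus\Gamma_t$, convolved with a standard mollifier of radius $t$. Then $\Psi\ge0$, $\Psi=0$ on $\Gamma$, and $\Psi=1$ on $\{|Y|\le B\}\setminus\Gamma_{2t}$. Consequently
\[
\int\Psi\dd(\mathsf M-\mathsf M_N)\ge\mathsf M_0(\R^m)/2 .
\]
The Cauchy--Schwarz inequality and Plancherel's identity give $\int|\hat\Psi(k)|(1+|k|)^3\dd k\le Ct^{-m/2-3}$. By Fourier inversion and \eqref{eq:ridge},
\[
\mathsf e\ge c\,t^{m/2+3}\ge cN^{-(m+6)/(2m-2)}\ge cN^{-1/2-\delta_0}.
\]
This proves Theorem~\ref{thm:lower}.\hfill$\square$

\end{document}
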